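# Exactly normal z-values and their cost in information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A z-value is standard normal under the null hypothesis, and large-scale accuracy calculations treat it as normal under the alternatives as well. We ask whether this approximation can be made exact for repeated sampling from a one-parameter exponential family, allowing randomized statistics. Let $\gamma$ and $\delta$ be the null skewness and excess kurtosis of one observation. In the large-sample limit, a z-value that is normal under every alternative must give up, at the null, the Fisher information of at least $(3\delta-4\gamma^2)/36$ observations. Our main result is that this bound is attained when the null distribution is an extended generalized gamma convolution, as in the gamma, inverse Gaussian and hyperbolic secant families. For exponential data the price is one eighteenth of an observation. If $3\delta<4\gamma^2$, or the data are lattice, a fixed fraction of the sample is lost. For self-decomposable distributions with two exponential tails, we find a necessary and sufficient condition for the lost fraction to tend to zero.

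*Key words:* non-null z-values, acceleration, information loss, comparison of experiments, generalized gamma convolution

## 1 Introduction

A large-scale study often reduces each of its cases to a z-value, a statistic distributed as $\mathcal N(0,1)$ when the case is null. Efron (2010) derived accuracy formulas for summaries of many correlated z-values, assuming that the non-null ones are normal too. His Theorem 2 supports the assumption: with $n$ observations, and alternatives within $O(n^{-1/2})$ of the null, the usual z-value satisfies

$$Z_0\sim\mathcal N(M,S^2)+O_p(n^{-1}).\tag{1.1}$$

This paper asks whether another z-value can remove the error term altogether, for all alternatives at once, and what that costs.

The simplest example has $n\ge2$ exponential observations with mean $\mu$, the null value being $\mu=1$. Put $\theta=1-1/\mu$. We will construct a function $Z$ of the sample such that, for every $\mu>0$,

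$$Z\sim\mathcal N\Big(\sqrt{n-\tfrac12}\;\theta G(\theta),\;G(\theta)\Big),\qquad G(\theta)=-\frac{2\{\theta+\log(1-\theta)\}}{\theta^2}.\tag{1.2}$$

Formula (1.2) is exact. Table 1 compares $Z$ with $Z_0$ for $n=10$. At the null, $Z$ loses the information in $5/18$ of an observation, whatever the value of $n$. A refinement brings the limiting loss down to $1/18$, which is best possible.

| $\mu$ | 0.4 | 0.5 | 0.67 | 1 | 1.5 | 2.0 | 2.5 |
|---|---|---|---|---|---|---|---|
| mean of $Z_0$ | −2.49 | −1.94 | −1.19 | 0 | 1.36 | 2.45 | 3.38 |
| sd of $Z_0$ | .76 | .81 | .88 | 1 | 1.15 | 1.27 | 1.38 |
| mean of $Z$ | −2.40 | −1.89 | −1.17 | 0 | 1.33 | 2.38 | 3.25 |
| sd of $Z$ | .72 | .78 | .87 | 1 | 1.14 | 1.24 | 1.33 |
| information in $Z$ | .93 | .95 | .97 | .97 | .96 | .94 | .93 |

**Table 1:** Ten exponential observations. The rows for $Z_0$ are from Table 5 of Efron (2010); the others are computed from (1.2). The last row is the fraction of the sample's Fisher information retained at $\mu$.

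For a general exponential family, let $L_n$ be the least information lost at the null by an exactly normal z-value. The governing quantity is

$$\kappa=(3\delta-4\gamma^2)/36.\tag{1.3}$$

Section 2 describes all exactly normal z-values. Section 3 proves that $\liminf L_n\ge\kappa$, and that $L_n$ is of order $n$ when $\kappa<0$. Section 4 proves that $L_n\to\kappa$ for extended generalized gamma convolutions. Section 5 treats other families and a model with correlated z-values. Deferred proofs and a summary follow in Sections 6 and 7.

The closest earlier work is Efron (1982), which asks how nearly a family can be normalized by a single monotone transformation. The "acceleration" of Efron (1987) measures how the standard deviation changes on the normalized scale. Monotone transformations cannot give exact normality here unless the data are already normal (Theorem 1), so we allow randomization, as in Blackwell's (1953) comparison of experiments. In that framework Mammen (1987) found optimal local Gaussian approximations to exponential families, and Lou, Bresler and Pananjady (2024) gave approximate reductions of Laplace, Erlang and uniform location models to normal ones. Dharamshi et al. (2023, Example 3.3) split a gamma variable into independent, exactly normal pieces. Each piece has mean zero and carries the information of half an exponential observation, whereas (1.2) puts nearly the whole sample into one normal variate.

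## 2 The form of an exactly normal z-value

Under the null distribution $P_0$, let $y$ have mean 0, variance 1, third and fourth cumulants $\gamma$ and $\delta$, and cumulant generating function (cgf) $\psi$. Let $\Theta$ be the interior of the set where $\psi$ is finite, and assume $0\in\Theta$. We observe $y_1,\dots,y_n$ independently from

$$dP_\theta=e^{\theta y-\psi(\theta)}\,dP_0,\qquad\theta\in\Theta,\tag{2.1}$$

with sufficient statistic $X=\sum y_i$.

A statistic $Z$ may depend on the sample and on an independent uniform variable $U$. We call it an *exactly normal z-value* if

$$Z\sim\mathcal N\big(M(\theta),S(\theta)^2\big)\ \text{ for all }\theta\in\Theta,\qquad M(0)=0,\quad S(0)=1.\tag{2.2}$$

Its loss of Fisher information at the null, measured in observations, is

$$L(Z)=n-M'(0)^2-2S'(0)^2,\tag{2.3}$$

where $M'(0)=\operatorname{cov}_0(X,Z)$. Define $L_n$ as the infimum of $L(Z)$ subject to (2.2). The choice $Z=\Phi^{-1}(U)$ shows that $L_n\le n$.

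To construct a statistic, it is enough to specify a null joint distribution of $(X,Z)$ having the correct marginal for $X$. One then draws $Z$ from its conditional distribution given the observed $X$. Under $P_\theta$ the joint distribution is the null one tilted by $e^{\theta X}$. If $y$ has a density and $n\ge2$, no outside randomization is needed: $U$ can be the probability transform of $y_1$ given $X$, which is uniform and independent of $X$ for every $\theta$.

Write $g_z(\theta)=E_0\{e^{\theta X}\mid Z=z\}$. If $Z$ has the standard normal density $\varphi$ under $P_0$, its density under $P_\theta$ is

$$\varphi(z)\,g_z(\theta)\,e^{-n\psi(\theta)}.\tag{2.4}$$

Normality therefore means that $\log g_z(\theta)$ is quadratic in $z$. We will also use complex values $\theta=u+iv$ in the strip $\mathcal S=\{u\in\Theta\}$.

**Lemma 1.** *Suppose $Z$ is $\mathcal N(0,1)$ under $P_0$ and normal under $P_\theta$ for all $\theta$ near 0. Then (2.2) holds, and for almost every $z$,*

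$$g_z(\theta)=\exp\{A(\theta)z^2/2+B(\theta)z+C(\theta)\},\qquad\theta\in\Theta.\tag{2.5}$$

*With $\tau=1-A$,*

$$S^2=1/\tau,\qquad M=B/\tau,\qquad C=n\psi-B^2/(2\tau)+\tfrac12\log\tau.\tag{2.6}$$

*The functions $\tau$, $B$ and $e^C$ extend analytically to $\mathcal S$, where*

$$\operatorname{Re}\tau(u+iv)\ge\tau(u)>0,\qquad|e^{C(u+iv)}|\le e^{C(u)}.\tag{2.7}$$

The proof is in Remark A of Section 6. Convexity of $\log g_z$ gives

$$A''(\theta)z^2/2+B''(\theta)z+C''(\theta)\ge0\qquad(z\in\mathbb R,\ \theta\in\Theta).\tag{2.8}$$

By (2.4), the null score function of $Z$ is $E_0\{X\mid Z\}$. Hence

$$L(Z)=E_0\operatorname{var}_0\{X\mid Z\}=A''(0)/2+C''(0)\ge A''(0)/2.\tag{2.9}$$

**Theorem 1.** *Let $Z$ be an exactly normal z-value.*

(a) *If $Z$ is a monotone function of $X$, then $y$ is normal.*

(b) *If $S\equiv1$, then $X-bZ$ is independent of $Z$ for some constant $b$, and $M(\theta)=b\theta$.*

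(c) *If $\Theta=\mathbb R$, then $S\equiv1$. In particular, $L_n=n$ for binomial and Poisson data.*

*Proof.* (a) Since $Z$ has no atoms, $X$ is almost surely a monotone function of $Z$. So $X=E_0\{X\mid Z\}$, which is quadratic in $Z$ by (2.5). A monotone quadratic is linear, so $X$ is normal and $\psi$ is quadratic.

(b) Here $A=0$, so (2.8) forces $B(\theta)=b\theta$. The conditional cgf of $X-bZ$ is then $C(\theta)$, whatever the value of $Z$.

(c) An entire function with positive real part is constant, so $\tau\equiv1$. If $b\ne0$ in (b), then $X$ has a density. Discrete data therefore require $b=0$. ∎

Thus, unless $X$ has a normal convolution factor, a useful exactly normal z-value must have a standard deviation that changes with $\theta$.

## 3 The cost of normality

Efficiency turns out to determine how the standard deviation changes. Define

$$G(\theta)=\frac{2\psi(\theta)}{\theta^2}=1+\frac\gamma3\theta+\frac\delta{12}\theta^2+\cdots,\qquad\frac1{G(\theta)}=1-\frac\gamma3\theta-\kappa\theta^2+\cdots.\tag{3.1}$$

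We say that the family satisfies the *ridge condition* if $1/G$ extends analytically to $\mathcal S$ and

$$\operatorname{Re}\frac1{G(u+iv)}\ge\frac1{G(u)}\qquad(u\in\Theta,\ v\in\mathbb R).\tag{3.2}$$

Taking $u=0$ and $v\to0$ shows that (3.2) implies $\kappa\ge0$. It also implies $|E_0e^{ivy}|=\exp\{-v^2\operatorname{Re}G(iv)/2\}<1$ for $v\ne0$, which excludes lattice distributions.

**Theorem 2.** *Suppose that, along some sequence of sample sizes, exactly normal z-values $Z_n$ have $L(Z_n)=o(n)$. Choose their signs so that $M_n'(0)\ge0$. Then the ridge condition holds, and locally uniformly on $\Theta$,*

$$S_n(\theta)^2\to G(\theta),\qquad M_n(\theta)/\sqrt n\to\theta G(\theta).\tag{3.3}$$

*In every family (2.1), $\liminf L_n\ge\kappa$. If the ridge condition fails, in particular if $\kappa<0$ or $y$ is lattice, then $\liminf L_n/n>0$.*

*Proof.* The functions $\tau_n$ have positive real part on $\mathcal S$ and equal 1 at the origin, so they are locally bounded. Pass to a subsequence with $\tau_n\to\tau$ locally uniformly. The limit has positive real part and satisfies the first inequality of (2.7). Also $S_n'(0)$ is bounded, so (2.3) gives $M_n'(0)/\sqrt n\to1$.

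Take a compact subinterval of $\Theta$ containing 0. Surround it by an open rectangle $\mathcal D\subset\mathcal S$, thin enough that $\psi$ is analytic there. For real $t$ and $\theta\in\mathcal D$, analytic continuation gives

$$E_0e^{\theta X+itZ_n}=\exp\{n\psi(\theta)+itM_n(\theta)-t^2/(2\tau_n(\theta))\}.$$

The modulus is at most $e^{n\psi(u)}$. Maximizing over $t$ yields

$$\{\operatorname{Im}M_n(\theta)\}^2\le2n\,\{\psi(u)-\operatorname{Re}\psi(\theta)\}\operatorname{Re}\{1/\tau_n(\theta)\}.\tag{3.4}$$

Since $M_n(0)=0$, the Borel–Carathéodory inequality shows that $M_n/\sqrt n$ is locally bounded on $\mathcal D$. Along a further subsequence, by (2.6),

$$B_n/\sqrt n\to b,\qquad C_n/n\to c=\psi-b^2/(2\tau).$$

Here $b(0)=0$ and $b'(0)=1$, so $c(\theta)=O(\theta^3)$. By (2.7), $\operatorname{Re}c(u+iv)\le c(u)$.

These two facts force $c\equiv0$. Otherwise $c$ has leading term $c_k\theta^k$ with $k\ge3$ and $c_k$ real. Take $\theta=\rho e^{i\omega}$, with $\omega=2\pi/k$ if $c_k>0$ and $\omega=\pi/k$ if $c_k<0$. Then

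$$\operatorname{Re}c(\theta)-c(u)\ge|c_k|\rho^k(1-|\cos\omega|^k)+O(\rho^{k+1}),$$

which is positive for small $\rho$, a contradiction.

Now put $z=\sqrt n\,\zeta$ in (2.8) and divide by $n$. In the limit, $-\tau''\zeta^2/2+b''\zeta\ge0$ for all real $\zeta$. Hence $b''=0$ and $b(\theta)=\theta$, and $c=0$ gives $\tau=1/G$. The limits do not depend on the subsequence, which proves (3.2) and (3.3).

Finally, (2.9) and (3.1) give $\liminf L(Z_n)\ge-\tau''(0)/2=\kappa$. The claims about $L_n$ follow by choosing $Z_n$ with $L(Z_n)\le L_n+1/n$. ∎

The convergence in (3.3) extends to derivatives, so $\sqrt n\,dS_n/dM_n\to\gamma/6$ at the null. Every efficient, exactly normal z-value therefore has, asymptotically, the acceleration $\gamma/(6\sqrt n)$ of Efron (2010, (5.21)).

## 4 Construction of exactly normal z-values

Theorem 2 suggests taking $A=1-1/G$ and $B$ linear in (2.5). We must arrange that (2.5) is a moment generating function for every $z$, and that the marginal distribution of $X$ is exactly right.

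Let $I$ be a compact interval containing 0. For a finite positive measure $W$ on $I$, define

$$\psi_W(\theta)=\frac{\theta^2}2\int_I\frac{W(ds)}{1-s\theta},\tag{4.1}$$

for those $\theta$ with $s\operatorname{Re}\theta<1$ on $I$. This is the cgf of an infinitely divisible distribution with mean 0 and variance $W(I)$. Its normal component has variance $W(\{0\})$, and its Lévy density is

$$\int_{sx>0}\frac{e^{-x/s}}{2|s|^3}\,W(ds).\tag{4.2}$$

For a probability measure $w$, write $G_w=2\psi_w/\theta^2$. If $\psi=\psi_w$, then (3.1) shows that $w$ has mean $\gamma/3$ and variance $\kappa$.

The next lemma is a form of the classical Nevanlinna and Markov–Krein representations (Krein and Nudelman, 1977). Remark B gives a short proof.

**Lemma 2.** *Let $w$ be a probability measure on $I$ with mean $a$. There is a positive measure $\nu$ on $I$ of mass $\operatorname{var}(w)$, and an almost everywhere unique function $\xi_w:I\to[0,1]$, such that*

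$$1-1/G_w=a\theta+2\psi_\nu,\tag{4.3}$$

$$\tfrac12\log G_w=a\theta/2+\psi_{|s|\xi_w\,ds}.\tag{4.4}$$

**Lemma 3.** *Let $X$ have null cgf $K$, and let $m>0$. Suppose that*

$$R=K-m\psi_w-\psi_{|s|\xi_w\,ds}$$

*agrees near 0 with a cgf. Then there is an exactly normal z-value with*

$$M=\sqrt m\,\theta G_w,\qquad S^2=G_w,\qquad L(Z)=\operatorname{var}(w)+R''(0).\tag{4.5}$$

*Proof.* Let $Z\sim\mathcal N(0,1)$. Given $Z=z$, set

$$X=\sqrt m\,z+a(z^2-1)/2+Y_z+Y,\tag{4.6}$$

where $Y_z$ and $Y$ are independent with cgfs $z^2\psi_\nu$ and $R$. By (4.3), this has the form (2.5) with $A=1-1/G_w$, $B=\sqrt m\,\theta$ and $C=R-a\theta/2$. Integrating over $z$, the cgf of $X$ is

$$R-a\theta/2+m\psi_w+\tfrac12\log G_w,$$

which equals $K$ by (4.4). Formulas (2.6) and (2.9), which do not require $X$ to be a sum, now give (4.5). ∎

For a centered exponential variable, $\psi(\theta)=-\log(1-\theta)-\theta=\psi_w(\theta)$ with $w(ds)=2s\,ds$ on $[0,1]$. Taking $m=n-\frac12$ leaves $R=\psi_{s(1-\xi_w)ds}$, which is a cgf because $\xi_w\le1$. This proves (1.2). Since $S'(0)=1/3$, the loss (2.3) is $1/2-2/9=5/18$.

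The noise $Y$ in (4.6) accounts for $4/18$ of that loss. It can be removed by perturbing $w$.

**Lemma 4.** *Suppose $W\ge|s|\,ds$ on $I$ and $W(I)>\int_I|s|\,ds$. Then there are $m>0$ and a probability measure $w$ on $I$ with*

$$W=mw+|s|\xi_w\,ds.\tag{4.7}$$

*Proof.* The set $\mathcal K=\{\xi\in L^2(I):0\le\xi\le1\}$ is convex, and is compact and metrizable in the weak topology. For $\xi\in\mathcal K$, the measure $W-|s|\xi\,ds$ is positive, with mass bounded away from zero. Let $w[\xi]$ be its normalization, and define $\mathcal T\xi=\xi_{w[\xi]}\in\mathcal K$.

If $\xi_j\to\xi$ weakly, then $w[\xi_j]\to w[\xi]$ weakly. Every weak limit point of $\mathcal T\xi_j$ therefore satisfies (4.4) for $w[\xi]$, and equals $\mathcal T\xi$ by uniqueness. So $\mathcal T$ is weakly continuous. By the Schauder–Tychonoff theorem it has a fixed point, which is (4.7). ∎

The distribution of $y$ is an *extended generalized gamma convolution* (Bondesson, 1992) if

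$$\psi(\theta)=\sigma_0^2\theta^2/2+\int\{-\log(1-t\theta)-t\theta\}\,T(dt)\tag{4.8}$$

for a positive measure $T$ on $\mathbb R\setminus\{0\}$. Equivalently, it is infinitely divisible with Lévy density $k(x)/|x|$, where $k$ is completely monotone in $|x|$ on each half-line. Such distributions have densities, so outside randomization will not be needed.

**Theorem 3.** *Suppose the null distribution of $y$ is an extended generalized gamma convolution. Then*

$$\lim_{n\to\infty}L_n=(3\delta-4\gamma^2)/36.\tag{4.9}$$

*The limit is attained by statistics that, for all large $n$ and all $\theta\in\Theta$, satisfy*

$$Z_n\sim\mathcal N\big(\sqrt{m_n}\,\theta G_n(\theta),\;G_n(\theta)\big),\tag{4.10}$$

*where $m_n=n-O(1)$, and $G_n=G+O(n^{-1})$ locally uniformly on $\Theta$.*

*Proof.* Let $I$ be the smallest closed interval containing 0 and the support of $T$. It is bounded because $0\in\Theta$, and $\Theta=\{\theta:s\theta<1\text{ on }I\}$. We have

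$$-\log(1-t\theta)-t\theta=\theta^2\int_0^t\frac{s\,ds}{1-s\theta}.\tag{4.11}$$

Hence $\psi=\psi_w$, where $w$ has an atom $\sigma_0^2$ at 0 and density $2|s|H(s)$ elsewhere. Here $H(s)=T((s,\infty))$ for $s>0$ and $H(s)=T((-\infty,s))$ for $s<0$.

Since $H$ decreases away from 0, the closure $I_n$ of $\{0\}\cup\{2nH\ge1\}$ is an interval. Let $W_n$ be the restriction of $nw$ to $I_n$. The discarded mass satisfies

$$r_n\le\int_{\{0<2nH<1\}}|s|\,ds\to0$$

by dominated convergence. For large $n$, Lemma 4 applies to $W_n$ on $I_n$ and yields $m_n$ and $w_n$. Lemma 3 then applies with $K=n\psi$ and $R=\psi_{nw-W_n}$. It gives (4.10) with $G_n=G_{w_n}$, and

$$L(Z_n)=\operatorname{var}(w_n)+r_n.$$

The positive measure $nw-m_nw_n$ has mass at most $r_n+\int_I|s|\,ds$. Thus $n-m_n=O(1)$, and $w_n$ is within $O(n^{-1})$ of $w$ in total variation. This gives the claim about $G_n$ and shows that $L(Z_n)\to\operatorname{var}(w)=\kappa$. Theorem 2 supplies the matching lower bound. ∎

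At $\theta=h/\sqrt n$, the mean and standard deviation in (4.10) are $h+\gamma h^2/(3\sqrt n)$ and $1+\gamma h/(6\sqrt n)$, up to $O(n^{-1})$. To that order they agree with Efron's $M$ and $S$ in (1.1).

## 5 Further families and applications

If we ask only that the lost fraction tend to zero, more families can be handled. Recall that a distribution is *self-decomposable* if it is infinitely divisible with Lévy density $k(x)/|x|$, where $k$ is nonincreasing in $|x|$ on each half-line (Sato, 1999).

**Theorem 4.**

(a) *If $\psi=\psi_w$ for a compactly supported probability measure $w$, then $L_n=o(n)$.*

(b) *Suppose $y$ is self-decomposable, with $x^{-1}\log k(x)\to-\theta_\pm$ as $x\to\pm\infty$, where $-\infty<\theta_-<0<\theta_+<\infty$. Then $L_n=o(n)$ if and only if the ridge condition (3.2) holds.*

The proofs are in Remarks C and D. Table 2 lists consequences of Theorems 1 through 4.

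| Null distribution | Least loss $L_n$ |
|---|---|
| normal | $0$ |
| gamma with shape $q$ | $\to1/(18q)$ |
| inverse Gaussian | $\to\gamma^2/36$ |
| hyperbolic secant | $\to1/6$ |
| Laplace | $\to1/4$ |
| logistic | $\to1/10$ |
| Tweedie, $p<0$ or $p>3/2$ | $\to\gamma^2(2p-3)/(36p)$ |
| Tweedie, $p=3/2$ | $o(n)$ |
| Tweedie, $1<p<3/2$ | of order $n$ |
| negative binomial | of order $n$ |
| binomial, Poisson | $n$ |

**Table 2:** The cost of exact normality in the exponential family generated by each null distribution. Tweedie families have variance proportional to the $p$th power of the mean; see Remark E.

The hyperbolic secant and logistic distributions satisfy (4.8) by the product formulas for cosine and sine. The class (4.8) is preserved by tilting and by convolution powers. So among Morris's (1982) six families with quadratic variance function, the three continuous ones admit efficient, exactly normal z-values at every null value, and the three discrete ones never do.

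Efron's covariance calculations use joint normality, which can be achieved in a factor model. Let each subject supply an $N$-vector $\boldsymbol y=\boldsymbol D\boldsymbol e$. Here $\boldsymbol D$ is a known matrix with rows of unit length, and the coordinates of $\boldsymbol e$ are independent with cgf (4.8). Tilting $\boldsymbol y$ by $\boldsymbol\theta$ tilts $\boldsymbol e$ by $\boldsymbol\eta=\boldsymbol D'\boldsymbol\theta$.

Draw the sum of the $\boldsymbol e$'s conditionally on the observed sum $\boldsymbol X$; this does not require knowing $\boldsymbol\theta$. Apply Theorem 3 independently to each coordinate, and multiply the resulting vector by $\boldsymbol D$. Whenever all $\eta_k\in\Theta$, the result is

$$\boldsymbol z\sim\mathcal N_N\big(\boldsymbol DM_n(\boldsymbol\eta),\;\boldsymbol D\operatorname{diag}\{G_n(\boldsymbol\eta)\}\boldsymbol D'\big),\tag{5.1}$$

with $M_n$ and $G_n$ applied coordinatewise. Under the global null, $\boldsymbol z$ has the same correlation matrix $\boldsymbol D\boldsymbol D'$ as the data, and $\operatorname{cor}(z_i,X_i)^2=m_n/n$ for every $N$.

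## 6 Remarks

**A. Proof of Lemma 1.** There is a set $\mathcal Z$ of full Lebesgue measure on which $g_z$ is finite throughout $\Theta$ and, by (2.4), $\log g_z(\theta)$ is quadratic in $z$ for every rational $\theta$ near 0. Interpolation at three points of $\mathcal Z$ defines real-analytic functions $A,B,C$ on $\Theta$. The identity theorem gives (2.5) for all $z\in\mathcal Z$ and $\theta\in\Theta$. Integrability of (2.4) forces $A<1$, and completing the square gives (2.2) and (2.6).

Each $g_z$ is analytic on $\mathcal S$. Interpolating the logarithmic derivatives extends $A',B',C'$ to meromorphic functions with at most simple poles, and

$$g_z'/g_z=A'z^2/2+B'z+C'\qquad(z\in\mathcal Z).$$

At any point of $\mathcal S$, the residue on the left is an integer and the residue on the right is a polynomial in $z$. Since $\mathcal Z$ is uncountable, that polynomial is constant. Thus $A'$ and $B'$ have no poles. So $A$ and $B$ extend analytically, as does $e^C=g_z\exp(-Az^2/2-Bz)$.

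The inequality $|g_z(u+iv)|\le g_z(u)$, written in the form (2.5), extends by continuity to all real $z$. Setting $z=0$ gives the second part of (2.7). Letting $z\to\infty$ gives the first part away from the isolated zeros of $e^C$, and hence everywhere. ∎

This argument and the proof of Theorem 2 use the ridge property of generating functions, a standard tool of decomposition theory (Linnik and Ostrovskii, 1977).

**B. Proof of Lemma 2.** First let $w$ have finite support $s_1<\dots<s_k$. The function $Q(\zeta)=\int w(ds)/(\zeta-s)$ decreases between its poles and has one zero $t_j$ in each $(s_j,s_{j+1})$. Partial fractions give

$$1/Q(\zeta)=\zeta-a-\sum\nu_j/(\zeta-t_j),\qquad\nu_j=-1/Q'(t_j)>0.$$

Since $G_w(\theta)=\zeta Q(\zeta)$ at $\zeta=1/\theta$, this is (4.3). Comparing coefficients of $\theta^2$ gives the mass of $\nu$.

Also $G_w=\prod(1-t_j\theta)/\prod(1-s_j\theta)$ and $a=\sum s_j-\sum t_j$. By (4.11), equation (4.4) holds with

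$$\xi_w(s)=\#\{s_j>s\}-\#\{t_j>s\}\qquad(s>0),$$

and with both inequalities reversed for $s<0$. Interlacing makes these values 0 or 1.

For general $w$, approximate weakly by finitely supported measures and take weak limit points of $\nu$ and $\xi_w$. The Taylor coefficients in (4.4) determine all moments of $|s|\xi_w\,ds$, which proves uniqueness. ∎

**C. Proof of Theorem 4(a).** First consider a Poisson sum $X_1$ of standard exponentials, with cgf $\lambda\theta/(1-\theta)$. Put $c=(2\lambda+1)^{1/2}$ and $\epsilon=1/c$. Let $Z_1$ be standard normal, and given $Z_1=z$ let $V$ have the compound Poisson cgf

$$\frac{(z+c)^2}2\cdot\frac{(1-\epsilon)\theta}{1-\epsilon\theta}.$$

Integrating over $z$, the cgf of $V$ is

$$\frac{c^2-c}2\cdot\frac\theta{1-\theta}+\frac12\log\frac{1-\epsilon\theta}{1-\theta}.$$

The last term has Lévy density $(e^{-x}-e^{-cx})/(2x)\le(c-1)e^{-x}/2$. Add to $V$ an independent compound Poisson variable whose Lévy density is the difference of these two sides. The sum is distributed as $X_1$ and has the conditional form (2.5). Thus $Z_1$ is exactly normal, and

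$$\operatorname{cor}_0(X_1,Z_1)^2=(c-1)/(c+1)\to1\quad\text{as }\lambda\to\infty.$$

Now let $\psi=\psi_w$ and fix $\eta>0$. Round each $s\ne0$ toward zero to a point $\bar s$ of the grid $\pm(1+\eta)^j$, $j\in\mathbb Z$. For $sx>0$,

$$e^{-x/s}|s|^{-3}\ge(1+\eta)^{-3}e^{-x/\bar s}|\bar s|^{-3}.$$

Keep finitely many grid points. By (4.2), $X$ is distributed as a sum of independent terms: a possible normal component, finitely many scaled and centered Poisson sums of exponentials, and a remainder. The remainder's share of the variance can be made arbitrarily small, independently of $n$.

Give each term $X_j$ other than the remainder its own exactly normal $Z_j$, with correlation tending to 1 as $n\to\infty$. The pairs $(X_j,Z_j)$ stay independent under tilting. With $\sigma_j^2=\operatorname{var}_0X_j$, the statistic $Z=\sum\sigma_jZ_j/(\sum\sigma_j^2)^{1/2}$ is therefore exactly normal, and $M'(0)^2\sim\sum\sigma_j^2$. The result follows from (2.3). ∎

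**D. Proof of Theorem 4(b).** Necessity is Theorem 2. For sufficiency, assume (3.2) and note that $\Theta=(\theta_-,\theta_+)$.

*Construction.* Fix $r\in(0,1)$, put $\beta=\theta_+/r$, and choose $a_-\in(\theta_-/r,\theta_-)$ and $a_+\in(\theta_+,\beta)$. Define

$$\Lambda(\theta)=\sum_\pm\{-\log(1-\theta/a_\pm)-\theta/a_\pm\},\qquad G_2(\theta)=\int_0^1\frac{2s\,ds}{1-s\theta/\beta}.$$

The assumptions give $k(x)\ge c_0e^{-a_\pm x}$ on the respective half-lines, for some $c_0>0$. Comparing Lévy densities shows that

$$\psi-c_0\Lambda,\qquad\beta^2\Lambda-\theta^2G_2/2,\qquad\psi(\theta)-\psi(r\theta)\tag{6.1}$$

are infinitely divisible cgfs. Take $0<\epsilon<\min\{1,c_0(1-r)/\beta^2\}$ and set

$$G_1(\theta)=(1-\epsilon)G(r\theta)+\epsilon G_2(\theta),\qquad\tau=1/G_1,\qquad m=r^3n.$$

We show below that, for a sufficiently large constant $j$,

$$F_t=\tau^{1/2}\exp\{t(1-\tau)+j\Lambda\}\tag{6.2}$$

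is a moment generating function for every $t\ge0$. Now

$$m\theta^2G_1/2=(1-\epsilon)rn\,\psi(r\theta)+\epsilon r^3n\,\theta^2G_2/2.$$

By (6.1), $R=n\psi-m\theta^2G_1/2-j\Lambda$ is a cgf once $c_0(1-r)n\ge\epsilon\beta^2n+j$. Give $X$ the conditional generating function $g_z=F_{z^2/2}\exp(\sqrt m\,\theta z+R)$. This has the form (2.5) and integrates against $\varphi$ to $e^{n\psi}$. Since $M'(0)^2=m$, we obtain $L_n\le(1-r^3)n$ for large $n$. Letting $r\to1$ proves the theorem.

*Bounds on $\tau$.* The constants below are uniform for $u\in[a_-,a_+]$. Apply (4.3) to $G_2$, for which $\nu\ne0$. With $d=1-su$,

$$\operatorname{Re}\frac1{G_2(u+iv)}-\frac1{G_2(u)}=\int\frac{v^2\,\nu(ds)}{d(d^2+s^2v^2)},$$

which is at least a positive multiple of $\min(v^2,1)$. The inequality $\operatorname{Re}(1/\zeta)\ge1/p$ says that $\zeta$ lies in the disc with diameter $[0,p]$, and diameters add when such discs are added. Combining this with (3.2) gives

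$$\operatorname{Re}\tau(u+iv)\ge\tau(u)+c_1\min(v^2,1).\tag{6.3}$$

In particular $-\tau''(u)\ge2c_1$. Also $\operatorname{Re}G_1\ge\epsilon\operatorname{Re}G_2$, so $|\tau(u+iv)|=O(1+v^2)$.

*Positivity.* We use the saddlepoint method (Daniels, 1954). For $j\ge3$, the real function

$$f(x)=\frac1{2\pi}\int F_t(u+iv)e^{-(u+iv)x}\,dv$$

does not depend on $u\in(a_-,a_+)$, by Cauchy's theorem. Fourier inversion gives $\int e^{\theta x}f(x)\,dx=F_t(\theta)$. Since $F_t(0)=1$, it remains to show that $f>0$.

Write $K=t(1-\tau)+j\Lambda$. As $K'$ maps $(a_-,a_+)$ onto $\mathbb R$, we can choose $u$ with $K'(u)=x$. Put $\sigma^2=K''(u)$ and $\lambda=\Lambda''(u)$. Then $\lambda$ is bounded away from zero, and $\sigma^2$ lies between constant multiples of $t+j\lambda$. The sign of $f(x)$ is that of $\int\chi$, where $\chi(v)=F_t(u+iv)e^{-ivx}/F_t(u)$ satisfies

$$|\chi(v)|\le c_2(1+|v|)\,e^{-c_1t\min(v^2,1)}(1+\lambda v^2)^{-j/2}.\tag{6.4}$$

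For $|v|\le1$ we have $|K'''(u+iv)|=O(t+j\lambda^{3/2})=O(\sigma^3j^{-1/2})$. So for each fixed $v$, $\chi(v/\sigma)\to e^{-v^2/2}$ as $j\to\infty$, uniformly in $t$ and $u$. On $|v|\le1$, (6.4) gives the dominating bound $|\chi(v)|\le2c_2/(1+c_3\sigma^2v^2)$. On the remaining range,

$$\sigma\int_{|v|>1}|\chi(v)|\,dv\le\frac{4c_2\,\sigma e^{-c_1t}(1+\lambda)^{1-j/2}}{\lambda(j-2)}\to0,$$

again uniformly. Hence $\sigma\int\chi\to\sqrt{2\pi}$ uniformly in $t$ and $x$, and a single $j$ makes every $f$ positive. ∎

**E. Tweedie families.** Apart from the normal and Poisson cases, and up to sign, a Tweedie null distribution has Lévy density proportional to $x^{\alpha-1}e^{-x/s_+}$ on $x>0$, where $\alpha=(2-p)/(p-1)$ (Jørgensen, 1997). Thus $\delta/\gamma^2=(2p-1)/p$ and $\kappa=\gamma^2(2p-3)/(36p)$. Theorem 3 covers $p<0$ and $p\ge2$, Theorem 4(a) covers $p=3/2$, and Theorem 2 covers $1<p<3/2$.

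It remains to prove (4.9) for $3/2<p<2$, that is, $0<\alpha<1$. By (4.2), $\psi=\psi_w$ with $w(ds)=2sH(s)\,ds$ and $H(s)\propto\{s/(s_+-s)\}^\alpha$ on $(0,s_+)$. Define $\epsilon$ by $2nH(\epsilon)=1$, so that $\epsilon=O(n^{-1/\alpha})$.

The part of $nw$ below $\epsilon$ contributes independent noise of variance at most $\epsilon^2/2$. The rest of $X$, after a shift, has cgf

$$\int_\epsilon^{s_+}\frac{nH(s)\,\theta}{1-s\theta}\,ds=K^*\Big(\frac\theta{1-\epsilon\theta}\Big),\qquad K^*(\eta)=\int_0^{s_+-\epsilon}\frac{nH(s+\epsilon)\,\eta}{1-s\eta}\,ds.$$

It is therefore a sum of $\operatorname{Poisson}(X^*/\epsilon)$ exponentials of mean $\epsilon$, where $X^*\ge0$ has cgf $K^*$.

The centered $X^*$ has cgf $\psi_W$ with $W=2nsH(s+\epsilon)\,ds\ge s\,ds$. Apply Lemmas 4 and 3 to it, obtaining $w_n$ and $Z_n$. As $W/n\to w$ weakly, so does $w_n$. Substituting $\eta=\theta/(1-\epsilon\theta)$ and adding the noise preserve the form (2.5). By (2.9),

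$$L(Z_n)\le\operatorname{var}(w_n)+2\epsilon E_0X^*+\epsilon^2/2\to\kappa,$$

since $E_0X^*=O(n)$ and $n\epsilon\to0$. ∎

**F. Student's problem.** The two-sample z-values of Efron's leukemia example have no exactly normal counterpart. Let $\boldsymbol y\sim\mathcal N(\mu\boldsymbol 1+\Delta\boldsymbol c,\sigma^2\boldsymbol I)$ with $\boldsymbol c$ a contrast, and suppose $Z\sim\mathcal N(0,1)$ for all $(\mu,\sigma)$ when $\Delta=0$. By Basu's theorem, $Z$ is then independent of $Q=\sum(y_i-\bar y)^2$.

The likelihood ratio of $(\mu,\Delta,\sigma)$ to $(\mu,0,\sigma)$ is proportional to $\exp(\Delta\boldsymbol c'\boldsymbol y/\sigma^2)$, and $|\boldsymbol c'\boldsymbol y|\le\|\boldsymbol c\|\sqrt Q$. Its null conditional expectation given $Z$ therefore lies between two positive constants. Two normal densities have such a ratio only if they coincide. So wherever $Z$ is normal, it is $\mathcal N(0,1)$.

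**G. Open points.** We do not know a necessary and sufficient condition for $L_n=o(n)$ in all exponential families, nor whether $L_n$ is bounded for the Tweedie family with $p=3/2$. Joint normality has been obtained only in the factor model (5.1). Applying the construction separately to arbitrarily dependent cases guarantees only normal marginals.

## 7 Summary

For repeated sampling from a one-parameter exponential family, with randomization allowed and information measured at the null, we have shown the following.

- An exactly normal z-value corresponds to a conditional cgf for the sufficient statistic that is quadratic in $z$ (Section 2).
- If it is asymptotically efficient, its variance tends to $2\psi(\theta)/\theta^2$, which fixes its acceleration (Section 3).
- Its limiting loss is at least $(3\delta-4\gamma^2)/36$ observations. A fixed fraction of the sample is lost if this quantity is negative or the data are lattice (Section 3).
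- The bound is attained for extended generalized gamma convolutions and for Tweedie families with $p>3/2$ (Section 4 and Remark E).
- For self-decomposable distributions with two exponential tails, asymptotic efficiency is possible exactly when the ridge condition holds (Section 5).
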